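# Optimal local incentives for diversity in swap games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a swap game, agents of $t$ types occupy the vertices of a graph, and two agents exchange places when both gain. Li, Narayanan, Opatrny and Xu showed that three natural diversity-seeking utility functions have price of anarchy $t$ for neighborhood variety and for evenness. We determine how well any local utility function can do. We consider equally large types on large connected graphs, which are regular when the measure is evenness.

Among all utilities that depend on a view of bounded radius and make the game a potential game, the best price of anarchy tends to $e/(e-1)$ for variety and to $2$ for evenness as $t\to\infty$. The lower bounds are unconditional and hold for every radius. The upper bounds follow from a general theorem: for any measure that sums bounded local tests, some local utility makes every equilibrium as diverse as a random placement, up to an arbitrarily small error per agent. These utilities rank the types in a fixed order and have a large constant radius.

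For convergent utilities that treat all types alike, we locate the radius at which strong diversity becomes possible. At radius one, the price of anarchy is always $\Omega(t)$ for both measures. At radius two, explicit utilities achieve $14$ for variety and $3$ for evenness.

## 1 Introduction

Schelling [21] showed that a mild preference for similar neighbors can segregate a city. Swap Schelling games [1, 7, 9] give his model a strategic form: agents live on a graph, and two of them trade places whenever both benefit.

Li, Narayanan, Opatrny and Xu [15] reversed the preference and studied agents who seek diversity. Their agents want a neighbor of another type, or many such neighbors, or many different types among their neighbors. Each of these preferences largely removes segregation. None guarantees strong diversity, as measured by the variety of types in a neighborhood and the evenness of their distribution. With $t$ types, the price of anarchy for both measures is $t$. In simulations from segregated starts, all three games also end with less evenness than a random placement has.

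The aim stated in [15] is to understand which utility functions produce global diversity, so that suitable incentives can be offered. We study this question over all local utility functions at once. The utility is chosen without knowledge of the graph. It cannot refer to the names of locations, and it has no randomness or memory. Its guarantee must hold in every equilibrium.

There are two obstacles. First, a move mostly changes the neighborhoods of other agents, so an agent who enjoys diversity need not create any. Second, a swap requires the consent of both agents, and they cannot pay each other. Rewarding agents for their marginal contributions addresses the first obstacle but not the second, since one agent can veto a swap of large social value.

### 1.1 Our results

Throughout, all types have the same number of agents and graphs are connected. Statements about evenness concern regular graphs, as in [15]. We call a utility *convergent* if its swap game is a potential game on every graph.

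(1) We find the optimal price of anarchy of convergent local utilities on large graphs. As $t\to\infty$, it tends to $e/(e-1)$ for neighborhood variety and to $2$ for evenness (Theorem 4.7). The lower bounds hold for every finite radius, and they assume only that equilibria exist.

(2) We show that mutual consent does not prevent agents from matching a random placement. Take any measure that sums bounded local tests, and any $\varepsilon>0$. There is a convergent local utility under which every equilibrium on every large graph scores at least the mean of a random placement, less $\varepsilon$ per agent (Theorem 4.2). For variety and evenness, its radius is polynomial in $t/\varepsilon$ and does not depend on the degrees. On graphs of bounded degree, such as tori, one utility does this for all the measures of [15] at once (Corollary 4.4).

(3) We show that the failure observed in [15] is shared by a whole class of utilities. Let $t\ge4$, and take any convergent utility that sees only immediate neighbors and treats all types alike. Its price of anarchy is at least $(t-1)/2$ for variety and at least $t/3$ for evenness (Theorem 5.1).

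(4) One more hop suffices for a constant. Two explicit convergent utilities of radius two, both treating all types alike, have price of anarchy at most $14$ for variety and at most $3$ for evenness, respectively (Theorems 5.2 and 5.3). If the types may be ranked, radius two gives price of anarchy $1+O(t^2/d)$ for both measures on $d$-regular graphs with $d\ge 2t^2$ (Theorem 5.4).

### 1.2 Related work

The closest work is [15], whose bound of $t$ is the best previous guarantee that we know of for either measure in swap games. Narayanan, Opatrny, Tummala and Voudouris [17] studied the variety-seeking utility in jump games, where the price of anarchy for equally large types is again linear in the number of types. Qiu et al. [19] gave algorithms for a central planner who maximizes the degree of integration with two types. Alimi et al. [2] studied potential functions, and Böhm et al. [4] studied stable allocations, when diversity is evaluated within disjoint groups.

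Utility design is well developed for games in which players deviate alone [16]. Gairing [12] obtained the ratio $1-1/e$ for covering games. Those results do not apply when every move needs the consent of a second agent.

We use several known ideas. Optimizing a modified objective is the method of non-oblivious local search [14], and our integral potential is in the spirit of Filmus and Ward [11]. Treating the types one at a time follows the method of conditional expectations. The equal-share utility uses Rosenthal's potential [20]. Arguments with covering graphs go back to Angluin [3], and the realization of tree-like statistics by finite graphs to Bowen [8] and Elek [10]. The main new ingredient is a way to obtain consent using penalties that no agent bears at equilibrium.

### 1.3 Organization of paper

Section 2 sets up the model. Section 3 introduces priority utilities and proves that they converge. Section 4 determines the optimal price of anarchy. Section 5 treats radius one and radius two, and Section 6 lists open problems.

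## 2 Preliminaries

Let $G=(V,E)$ be a connected graph on $n=kt$ vertices, where $t\ge2$. We write $N(x)$ and $N[x]$ for the open and closed neighborhoods of $x$, and $d_x$ for its degree. There are $k$ agents of each type in $[t]=\{1,\dots,t\}$, one per vertex. An *assignment* is thus a map $L:V\to[t]$ whose classes $V_i=L^{-1}(i)$ have size $k$. Put $\Pi_x(i)=|N(x)\cap V_i|$.

A *move* exchanges two agents, at any distance, so that both have strictly larger utility in the new assignment. Two agents of the same type never form a move. An *equilibrium* is an assignment with no move. The game is a *potential game* if some function of the assignment strictly increases with every move. Equivalently, no sequence of moves returns to its start.

### 2.1 Utility functions and diversity measures

The *view of radius $r$* from $v$ is the subgraph induced by the vertices within distance $r$ of $v$. It is rooted at $v$, labeled by types, and taken up to isomorphism. A *utility of radius $r$* assigns a real number to each such view. It may depend on $t$, but not on $G$ or $n$.

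A utility is *local* if it has some finite radius, and *type-blind* if it is unchanged when the types are renamed. The three utilities of [15] are convergent, type-blind and of radius one.

The *neighborhood variety* and the *evenness* of $L$ are
$$\mathrm{NV}(L)=\frac1n\sum_x\bigl|\{i\ne L(x):\Pi_x(i)>0\}\bigr|,\qquad \mathrm{EV}(L)=\frac1{nQ(L)},\quad\text{where } Q(L)=\frac1n\sum_x\|\Pi_x\|_2^2 .$$
Put $m_x=\min\{d_x,t-1\}$. Every assignment satisfies
$$\mathrm{NV}(L)\le\frac1n\sum_x m_x,\qquad\text{and}\qquad Q(L)\ge\max\{d,\,d^2/t\}\ \text{ if $G$ is $d$-regular.}\tag{1}$$

More generally, a *local measure* with parameters $\rho,D\ge1$ gives each vertex $x$ a random *test*. A test consists of a set $Z_x$ of at most $D$ vertices within distance $\rho$ of $x$, and a score $\phi_x:[t]^{Z_x}\to[0,1]$. Its distribution has finite support, is determined by the untyped ball of radius $\rho$ around $x$, and respects isomorphisms. The value of the measure is
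$$W(L)=\sum_x W_x(L),\qquad W_x(L)=\mathbb E\,\phi_x(L|_{Z_x}).$$
We write $\overline W$ and $\overline W_x$ for the means under a *random placement*, in which the vertices receive independent uniform types.

Define the influences
$$\mu_v=\sum_x\Pr[v\in Z_x],\qquad \mu_{vw}=\sum_x\Pr[v,w\in Z_x],$$
and let $\mu(B)=\sum_{v\in B}\mu_v$. Then
$$\mu(V)\le Dn,\qquad \mu_{vw}\le\mu_v,\qquad \sum_w\mu_{vw}\le D\mu_v.\tag{2}$$

### 2.2 Price of anarchy

For $M\in\{\mathrm{NV},\mathrm{EV}\}$, let $\mathrm{PoA}(M,U,G)$ be the largest value of $M$ over all assignments, divided by its smallest value over the equilibria of $U$. As in [15], we let $k$ tend to infinity, and we set
$$\mathrm{PoA}_t(M,U)=\limsup_{k\to\infty}\ \sup_{|V(G)|=kt}\mathrm{PoA}(M,U,G),\qquad \mathrm{PoA}^*_t(M)=\inf_U\mathrm{PoA}_t(M,U).$$
The supremum is over connected graphs for $\mathrm{NV}$, and over connected regular graphs for $\mathrm{EV}$. The infimum is over convergent local utilities.

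## 3 Existence of equilibrium

In this section we construct a family of convergent utilities. The types are ranked. Each type pursues its own objective and may claim locations held by later types. The occupant of a claimed location is penalized, which makes it willing to leave.

Let $Y_i=V_i\cup\dots\cup V_t$. A *priority scheme* specifies two things for each $i<t$:

- a real function $\Phi_i$ on the subsets of $Y_i$, which may depend on $V_1,\dots,V_{i-1}$;
- a set $C_i\subseteq Y_{i+1}$ of *claimed* vertices, which depends only on $V_1,\dots,V_i$.

For $v\in Y_i$, put $g_i(v)=\Phi_i(V_i\cup\{v\})-\Phi_i(V_i\setminus\{v\})$, and put $g_t=0$. For $v\in Y_{i+1}$, put
$$\kappa_i(v)=\begin{cases}-g_i(v)&\text{if }v\in C_i,\\ +\infty&\text{otherwise.}\end{cases}$$
The *priority utility* of an agent of type $j$ at $v$ is the vector
$$\bigl(\kappa_1(v),\dots,\kappa_{j-1}(v),\,g_j(v)\bigr),$$
compared lexicographically.

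Suppose that each $g_i(v)$, and whether $v\in C_i$, is determined by the view of radius $r$ from $v$. There are countably many views, and every countable linear order embeds in the reals. So these vectors define a real-valued utility of radius $r$.

For $v\in V_i$ and $w\in Y_{i+1}$, a prime denotes a value after the two occupants are exchanged. We call $v$ a *partner* of $w$ if
$$g_i'(w)>g_i(v)\qquad\text{and}\qquad g_i'(v)<g_i(w).$$

**Lemma 3.1.** *(a) Every priority utility is convergent.*

*(b) Suppose that in some equilibrium, for each $i$, every vertex of $C_i$ has a partner in $V_i$. Then no vertex is claimed in that equilibrium.*

*Proof.* An exchange between $v\in V_i$ and $w\in Y_{i+1}$ leaves $V_1,\dots,V_{i-1}$ unchanged. It therefore also preserves the functions $\kappa_1,\dots,\kappa_{i-1}$.

(a) Suppose the exchange is a move. One agent goes from $v$ to $w$, and the other goes from $w$ to $v$. Neither loses in the first $i-1$ coordinates, so these coordinates agree at $v$ and $w$. The agent of type $i$ gains, so $g_i'(w)>g_i(v)$. The difference $g_i'(w)-g_i(v)$ is exactly the change in $\Phi_i(V_i)$. Hence $(\Phi_1(V_1),\dots,\Phi_{t-1}(V_{t-1}))$ increases lexicographically.

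(b) Otherwise, take the least $i$ with $C_i\ne\emptyset$, a vertex $w\in C_i$, and a partner $v$. The first $i-1$ coordinates of both agents are $+\infty$ before and after their exchange. The agent of type $i$ gains because $g_i'(w)>g_i(v)$. The other agent gains because
$$\kappa_i'(v)\ge-g_i'(v)>-g_i(w)=\kappa_i(w).$$
So the exchange is a move, a contradiction. ∎

Part (b) is what allows the types to be treated one at a time. At equilibrium the penalties are absent, so they do not block trades among later types.

## 4 Efficiency at equilibrium

### 4.1 Matching a random placement

We need a way to compare each location with many nearby ones. The following random partition provides it. Only its distribution enters the utility, which is deterministic. Property (c) controls vertices of high influence, and it is what lets us dispense with a bound on the degrees.

**Lemma 4.1.** *Fix a local measure, and let $0<\eta<1$ and $0<\gamma\le\eta^3$. Put $R_0=\lceil(2/\gamma)\ln(2/\gamma)\rceil$ and $R=R_0+\rho$. Every graph has a random partition $\mathcal P$ of its vertices into cells such that:*

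*(a) two vertices in one cell are at distance at most $2R$, and the distribution of the cell $B(v)$ containing $v$ is determined by the untyped ball of radius $3R$ around $v$.*

*If the graph is connected and $n\ge R$, then also:*

*(b) $\mathbb E|\mathcal P|\le\gamma n$;*

*(c) $\mathbb E\sum_{B\in\mathcal P}\bigl(\mu(B)-D|B|/\eta\bigr)_+\le2\eta Dn$.*

*Proof.* Mark each vertex independently with probability $\gamma/2$. Each vertex $v$ chooses a *center* $\zeta(v)$ uniformly among the marked vertices within distance $R_0$. If there are none, it chooses itself.

Independently, each vertex $x$ *follows* at most one vertex, choosing $v$ with probability $\eta\Pr[v\in Z_x]/D$. These probabilities sum to at most $\eta$.

The cell of a center $z$ consists of the non-followers $v$ with $\zeta(v)=z$, and all vertices that follow some $v$ with $\zeta(v)=z$. Empty cells are discarded. Property (a) is immediate.

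Every ball of radius $R_0$ has at least $R_0$ vertices. So the expected number of centers is at most $\gamma n/2+n(1-\gamma/2)^{R_0}\le\gamma n$. This proves (b).

For (c), condition on $\zeta$. Let $M_z=\sum_{\zeta(v)=z}\mu_v$, and let $N_z$ be the number of followers in the cell $B_z$ of $z$. Then $N_z$ is a sum of independent indicators with mean $\eta M_z/D$, so
$$\mathbb E\,|N_z-\eta M_z/D|\le\sqrt{\eta M_z/D}.$$
The non-followers in $B_z$ have total influence at most
$$M_z\le\frac D\eta\Bigl(|B_z|+|N_z-\eta M_z/D|\Bigr).$$
The followers, over all cells, have expected total influence at most $\eta Dn$. By Cauchy–Schwarz and (2), the left side of (c) is at most
$$\eta Dn+\frac D\eta\sqrt{\gamma n\cdot\eta n}\le2\eta Dn.\qquad∎$$

**Theorem 4.2.** *For every $t\ge2$, every local measure $W$ with parameters $\rho,D$, and every $0<\varepsilon<1$, there is a convergent utility of radius $r=5\rho+\mathrm{poly}(tD/\varepsilon)$ with the following property. On every connected graph with $n=kt\ge r$ vertices, every equilibrium $L$ satisfies*
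$$W(L)\ge\overline W-\varepsilon n .$$
*On graphs of bounded degree, every sequence of moves has length $O(n)$.*

*Proof.* Set
$$\eta=\frac{\varepsilon}{6tD^2},\qquad \theta=\frac{\eta^2}{4t^2},\qquad H=t(2D+1),\qquad \Lambda=\frac{H+D}{\theta^2},\qquad \gamma=\frac\eta\Lambda .$$
Then $\gamma\le\min\{\eta^3,\theta\}$. Take $\mathcal P$ and $R$ from Lemma 4.1.

Let $W^{(i)}$ be the mean of $W$ when $V_1,\dots,V_i$ keep their types and the other vertices receive independent uniform types from $\{i+1,\dots,t\}$. Thus $W^{(0)}=\overline W$ and $W^{(t-1)}=W(L)$. We build a priority scheme whose equilibria satisfy
$$W^{(i)}-W^{(i-1)}\ge-6D^2\eta n\qquad(1\le i<t).\tag{3}$$
Summing (3) gives the bound in the theorem.

Fix $i<t$. Write $Y=Y_i$, $S=V_i$ and $q=|S|/|Y|=1/(t-i+1)$. Let $X$ be the indicator vector of $S$. Vectors are indexed by $Y$, and a scalar also denotes a constant vector.

*Step 1: the scheme.* For $z\in[0,1]^Y$, let $F(z)$ be the mean of $W$ in the following experiment. The vertices outside $Y$ keep their types. Each $v\in Y$ independently receives type $i$ with probability $z_v$, and otherwise a uniform type from $\{i+1,\dots,t\}$.

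The function $F$ is multilinear, with $F(X)=W^{(i)}$ and $F(q)=W^{(i-1)}$. On the cube it satisfies $|\partial_vF|\le\mu_v$ and $|\partial_v\partial_wF|\le2\mu_{vw}$. Define
$$\Psi(z)=\int_0^1\frac{F(q+s(z-q))-F(q)}{s}\,ds,\qquad f(v)=\partial_v\Psi(X)=\int_0^1(\partial_vF)\bigl(q+s(X-q)\bigr)\,ds .$$
Then $\Psi$ is multilinear and $|f(v)|\le\mu_v$. The value $f(v)$ does not depend on $X_v$, and changing $X_w$ changes it by at most $\mu_{vw}$. By the fundamental theorem of calculus,
$$\langle f,X-q\rangle=W^{(i)}-W^{(i-1)}.\tag{4}$$

For $v,w\in Y$, put
$$P(v,w)=\mathbb E\,\frac{\mathbf 1[w\in B(v)]}{|B(v)\cap Y|}.$$
For a fixed partition, the matrix inside the expectation is the orthogonal projection that averages over each set $B\cap Y$. So $P$ is symmetric and stochastic, and its eigenvalues lie in $[0,1]$. Moreover $P(v,w)\le P(v,v)$, and $\operatorname{tr}P\le\gamma n$ by Lemma 4.1(b).

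Define
$$\Phi_i(S)=\Psi(X)-\Lambda\sum_{\{v,w\}\subseteq S}P(v,w),$$
where the sum is over unordered pairs of distinct vertices. The marginal value $g=g_i$ is then
$$g=f-\Lambda c,\qquad\text{where } c(v)=(PX)(v)-P(v,v)X_v .$$
A vertex $w\in Y\setminus S$ is claimed if at least one of the following holds:

- (C1) $g(w)>H-\Lambda q$;
- (C2) $g(w)>g(v)+\mu_{vw}$ for some $v\in S$ within distance $2R$ of $w$.

All these data are determined by views of radius $r=5R$. By Lemma 3.1(a), the resulting utility is convergent.

*Step 2: every claimed vertex has a partner.* Exchanging $v\in S$ with $w\in Y\setminus S$ cannot raise $c(w)$ and cannot lower $c(v)$. Hence
$$g'(w)\ge g(w)-\mu_{vw},\qquad g'(v)\le g(v)+\mu_{vw}.$$
So $v$ is a partner of $w$ whenever $g(w)>g(v)+\mu_{vw}$. This settles (C2).

For (C1), note that $\langle X,PX\rangle=qk+\langle X-q,P(X-q)\rangle\ge qk$. Therefore
$$\sum_{v\in S}\bigl(g(v)+\mu_v\bigr)\le2Dn-\Lambda(qk-\gamma n)\le k(H-\Lambda q).$$
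Thus some $v\in S$ has $g(v)+\mu_v\le H-\Lambda q$. This $v$ is a partner of every vertex satisfying (C1).

From now on, let $L$ be an equilibrium. By Lemma 3.1(b), no vertex satisfies (C1) or (C2), for any $i$.

*Step 3: most cells are balanced.* Let $y=P(X-q)$, whose entries sum to zero. For $w\in Y\setminus S$ we have $c(w)=q+y(w)$. Since (C1) fails, $-y(w)\le(H+\mu_w)/\Lambda$. Consequently
$$\langle X-q,y\rangle=\sum_{v\in S}y(v)=-\sum_{w\in Y\setminus S}y(w)\le\frac{(H+D)n}{\Lambda}=\theta^2n .$$

For a cell $B$, put $b_B=|B\cap Y|$ and $\delta_B=|B\cap S|/b_B-q$, with $\delta_B=0$ if $b_B=0$. Then $\langle X-q,y\rangle=\mathbb E\sum_Bb_B\delta_B^2$. Cauchy–Schwarz gives
$$\mathbb E\sum_Bb_B|\delta_B|\le\theta n.\tag{5}$$

Inequality (5) holds for every $i$, and $|B\cap Y_{i+1}|=(1-q)b_B-b_B\delta_B$. Put $p_i=(t-i+1)/t$, so that $p_1=1$ and $p_{i+1}=(1-q)p_i$. Induction on $i$ gives
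$$\mathbb E\sum_B\bigl|\,b_B-p_i|B|\,\bigr|\le(i-1)\theta n.\tag{6}$$

Let $\xi_B=|\delta_B|+1/b_B$ if $b_B>0$, and $\xi_B=0$ otherwise. Thus $\xi_B\le2$. Since $p_i\ge1/t$, we have $|B|\le t\,b_B+t\,\bigl|b_B-p_i|B|\bigr|$. Now (5), (6) and Lemma 4.1(b) yield
$$\mathbb E\sum_B|B|\,\xi_B\le t(\theta+\gamma)n+2t^2\theta n\le\eta^2n .$$
We have $y(v)=\mathbb E\,\delta_{B(v)}$ and $P(v,v)=\mathbb E[1/b_{B(v)}]$. By Lemma 4.1(c),
$$\sum_{v\in Y}\mu_v\bigl(|y(v)|+P(v,v)\bigr)\le\mathbb E\sum_B\mu(B)\,\xi_B\le\frac D\eta\,\eta^2n+4\eta Dn=5\eta Dn.\tag{7}$$

*Step 4: type $i$ is well placed within cells.* If $P(v,w)>0$, then $v$ and $w$ are within distance $2R$. Since (C2) fails, (2) gives
$$\langle g,(I-P)X\rangle=\sum_{v\in S,\ w\in Y\setminus S}P(v,w)\bigl(g(v)-g(w)\bigr)\ge-D\sum_{v\in Y}\mu_vP(v,v).$$
The matrix $P-P^2$ is positive semidefinite, and the entries of $(I-P)X$ lie in $[-1,1]$. Hence
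$$\langle c,(I-P)X\rangle\ge\langle X,(P-P^2)X\rangle-\operatorname{tr}P\ge-\gamma n .$$
Finally, $X-q=(I-P)X+y$ and $f=g+\Lambda c$. Using (7),
$$\langle f,X-q\rangle\ge-D\sum_{v\in Y}\mu_vP(v,v)-\Lambda\gamma n-\sum_{v\in Y}\mu_v|y(v)|\ge-(5D^2+1)\eta n .$$
Together with (4), this proves (3).

*Step 5: the number of moves.* Under a degree bound there are finitely many views, and each $\Phi_j(V_j)$ is a sum of $n$ terms determined by views of bounded radius. Consider a move whose smaller type is $i$. It preserves the earlier potentials, raises $\Phi_i$ by at least a positive constant, and changes each later potential by at most a constant. For a small constant $\alpha>0$, every move therefore raises $\sum_j\alpha^j\Phi_j(V_j)$ by at least a positive constant. This sum has range $O(n)$. ∎

**Corollary 4.3.** *For every $t\ge2$,*
$$\mathrm{PoA}^*_t(\mathrm{NV})\le\frac1{1-(1-1/t)^{t-1}}\qquad\text{and}\qquad\mathrm{PoA}^*_t(\mathrm{EV})\le2-\frac1t .$$

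*Proof.* For variety, the test of $x$ consists of $x$ and a uniformly random set of $m_x$ neighbors. Its score is $1/t$ times the number of types other than $L(x)$ in that set. Then $n\,\mathrm{NV}\ge tW$.

Put $\omega=1-(1-1/t)^{t-1}$. Concavity of $m\mapsto1-(1-1/t)^m$ on $[0,t-1]$ gives
$$t\overline W=\sum_x(t-1)\bigl(1-(1-1/t)^{m_x}\bigr)\ge\omega\sum_xm_x .$$
Since $m_x\ge1$, Theorem 4.2 gives $n\,\mathrm{NV}\ge(\omega-t\varepsilon)\sum_xm_x$ at equilibrium.

For evenness, the test draws two neighbors of $x$ independently and scores $1$ if their types differ. On a $d$-regular graph,
$$W=n(1-Q/d^2),\qquad \overline W=n(1-1/d)(1-1/t).$$
So at equilibrium
$$Q\le d^2/t+(1-1/t)d+\varepsilon d^2\le(2-1/t+t\varepsilon)\max\{d,d^2/t\}.$$
In both cases, apply (1) and let $\varepsilon\to0$. ∎

**Corollary 4.4.** *Fix $t$, a degree bound $\Delta$, local measures $W^1,\dots,W^m$, and $\varepsilon>0$. There is a convergent local utility under which every equilibrium $L$, on every sufficiently large connected graph of maximum degree at most $\Delta$, satisfies $|W^a(L)-\overline{W^a}|\le\varepsilon n$ for all $a$.*

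*Proof.* Take a partition from Lemma 4.1 with a small $\gamma$, and define
$$W^*_x=1-\frac1m\sum_a\mathbb E\,\frac1{|B(x)|}\Bigl|\sum_{z\in B(x)}\bigl(W^a_z-\overline{W^a_z}\bigr)\Bigr|\ \in[0,1].$$
Under the degree bound, $W^*_x$ depends on a ball of bounded size, which we take as the test of $x$. Where that ball violates the degree bound, we use a constant score. So $W^*=\sum_xW^*_x$ is a local measure. By the triangle inequality,
$$n-W^*\ge\frac1m\sum_a\bigl|W^a-\overline{W^a}\bigr| .$$

Under a random placement, each $W^a_z$ is independent of all but at most $J$ of the variables $W^a_{z'}$, where $J$ does not depend on $\gamma$. The sum over a cell $B$ thus has variance at most $J|B|$, and
$$n-\overline{W^*}\le\mathbb E\sum_B\sqrt{J|B|}\le\sqrt{J\gamma}\,n .$$
Choose $\gamma$ with $\sqrt{J\gamma}\le\varepsilon/(2m)$, and apply Theorem 4.2 to $W^*$ with error $\varepsilon/(2m)$. ∎

Under a degree bound, the degrees of integration and the number of colorful edges from [15] are local measures after scaling, as are $\mathrm{NV}$ and $Q$. Corollary 4.4 therefore covers all of them with one utility.

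### 4.2 A lower bound for every radius

We start from graphs on which no assignment is much better than a random one. We then transfer an equilibrium to a graph that looks the same locally but has a perfect assignment.

In this subsection $t$ is large, $d$ is the even member of $\{t-1,t\}$, and $o_t(1)$ denotes a quantity that depends only on $t$ and tends to zero. We use the following standard facts. The first three concern the pairing model of random $d$-regular graphs, with $d\ge3$ fixed and $n\to\infty$.

- **(F1)** For each fixed bound, the girth exceeds that bound with probability bounded away from zero [5, 22].
- **(F2)** There is a $c>0$ such that, with probability tending to one, a random simple $d$-regular graph has at least $cs$ edges leaving every set of $s\le n/2$ vertices [6].
- **(F3)** If a function $Z$ of the pairing changes by at most $a$ when two pairs are switched, then $\Pr[|Z-\mathbb EZ|\ge s]\le2\exp(-s^2/(dna^2))$ [22, Theorem 2.19].
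- **(F4)** Every finite connected multigraph has finite connected covers of arbitrarily large girth, because free groups are residually finite. Any two finite connected $d$-regular graphs have a common finite connected cover [13].

**Lemma 4.5.** *For every girth bound and all large multiples $n$ of $t$, there is a connected $d$-regular graph $G_n$ that exceeds the girth bound, has the expansion in (F2), and on which every assignment satisfies*
$$\mathrm{NV}\le(1-1/e+o_t(1))\,t,\qquad Q\ge(2-o_t(1))\,t.\tag{8}$$

*Proof.* Fix an assignment and a function $\psi$ on the nonnegative integers whose increments have absolute value at most $\ell$. Let $Z=\sum_x\sum_i\psi(\Pi_x(i))$, counting edges with multiplicity. As $n\to\infty$,
$$\frac{\mathbb EZ}{nt}\to\mathbb E\,\psi\bigl(\mathrm{Bin}(d,1/t)\bigr),$$
uniformly over assignments.

A switching changes $Z$ by at most $8\ell$. By (F3), a deviation of $16\ell n\sqrt{t\ln t}$ has probability at most $2t^{-4n}$. There are at most $t^n$ assignments. So with probability tending to one, every assignment has $Z/(nt)$ within $17\ell\sqrt{(\ln t)/t}$ of the limit above.

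Apply this with $\psi(j)=\min\{j,1\}$ and $\ell=1$, for which $n\,\mathrm{NV}\le Z$. Apply it also with $\psi(j)=\min\{j^2,t^{1/4}\}$ and $\ell=t^{1/4}$, for which $nQ\ge Z$. As $t\to\infty$, the binomial distribution tends to the Poisson distribution with mean $1$. The latter is positive with probability $1-1/e$ and has second moment $2$. This gives (8), and (F1) and (F2) give the remaining properties. ∎

**Theorem 4.6.** *Let $U$ be a local utility that has an equilibrium on every connected $d$-regular graph of order divisible by $t$. There are arbitrarily large connected $d$-regular graphs $G$ with*
$$\mathrm{PoA}(\mathrm{NV},U,G)\ge\frac e{e-1}-o_t(1)\qquad\text{and}\qquad\mathrm{PoA}(\mathrm{EV},U,G)\ge2-o_t(1).$$
*The error terms do not depend on $U$ or on its radius.*

*Proof.* Let $U$ have radius $r\ge1$. Take the graphs $G_n$ of Lemma 4.5 with girth greater than $5r$, and an equilibrium $L_n$ on each.

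It would not suffice to lift $L_n$ to a cover. Two nearby agents who do not swap might swap once their copies are far apart. We therefore first discard the views that are rare.

*Tiles.* For an edge $vv'$, let $T(v,v')$ be the typed rooted tree of nonbacktracking walks of length at most $2r$ that start at $v'$ and whose first step is not to $v$. We take it up to isomorphism. Give the end of this edge at $v$ the label $(T(v',v),T(v,v'))$. The two ends of an edge then have reversed labels.

The *tile* of $v$ is its type together with the multiset of its $d$ labels. There are finitely many tiles. In a graph of girth greater than $5r$, the tile of $v$ determines its view of radius $2r$. It also determines the contribution of $v$ to $\mathrm{NV}$ and $Q$.

Pass to a subsequence on which the tile frequencies converge to a vector $\pi$, with support $\Gamma$. This vector satisfies a linear system with rational coefficients: each type has total frequency $1/t$, and each label is as frequent as its reverse. Rational points are dense in the solution space of this system restricted to $\Gamma$. So there is a rational solution $\pi'$ with support exactly $\Gamma$, as close to $\pi$ as we wish.

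*A connected multigraph.* Take an even number of copies of each tile, in the proportions $\pi'$. Join their edge ends in pairs so that paired ends have reversed labels. Among all ways to do this, choose one whose multigraph $G'$ has the fewest components.

Since $d$ is even, $G'$ has no bridge. If two components contained the same label, switching the two corresponding edges would merge them. So different components share no label, and hence no tile.

Suppose that $G'$ is disconnected. Let $\Gamma_1$ be the set of tiles of one component, and let $\Gamma_2=\Gamma\setminus\Gamma_1$. The labels of a component are closed under reversal. So no edge of $G_n$ joins a vertex with a tile in $\Gamma_1$ to one with a tile in $\Gamma_2$. Both classes have size linear in $n$, and the remaining vertices number $o(n)$. This contradicts the expansion of $G_n$. Hence $G'$ is connected.

*The cover.* Let $K$ be the complete graph $K_t$ if $d=t-1$, and $K_{t,t}$ if $d=t$. By (F4), there are arbitrarily large connected graphs $G$, of girth greater than $5r$, that cover both $G'$ and $K$. Pull the types, tiles and labels back from $G'$ to $G$. Fibers have equal size, so the types form an assignment $L$, and the inherited tiles have frequencies $\pi'$.

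We check that the inherited tiles are the true tiles of $L$. Suppose an edge $vv'$ has the inherited label $(T,T')$ at $v$, and hence $(T',T)$ at $v'$. The inherited tile of $v'$ occurs in some $L_n$. So the root of $T'$ has the type of $v'$. Also, the subtrees below this root are the second entries of the other $d-1$ labels at $v'$, cut off at depth $2r-1$. Induction on $j$, over all edges at once, shows that $T(v,v')$ agrees with $T'$ to depth $j$ for every $j\le2r$.

*Equilibrium.* Consider two vertices $v,w$ of $G$.

- If they are within distance $r$, the view of radius $2r$ from $v$ determines whether their exchange is a move. This view occurs in an equilibrium $L_n$, so the exchange is not a move.
- If they are farther apart, their two tiles determine whether the exchange is a move. Both tiles occur linearly often in $L_n$, so for large $n$ they occur at two vertices at distance greater than $r$. Again the exchange is not a move.

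Thus $L$ is an equilibrium. Taking $\pi'$ close enough to $\pi$, it satisfies (8).

Finally, give distinct types to the vertices of $K_t$, or to the vertices on each side of $K_{t,t}$, and pull these types back to $G$. This assignment has $\mathrm{NV}=t-1$ and $Q=d$. Comparing with (8) proves the theorem. ∎

A convergent utility has an equilibrium on every graph. So Corollary 4.3 and Theorem 4.6 combine to give our main result.

**Theorem 4.7.** *For equally large types, on connected graphs for variety and on connected regular graphs for evenness,*
$$\lim_{t\to\infty}\mathrm{PoA}^*_t(\mathrm{NV})=\frac e{e-1},\qquad\lim_{t\to\infty}\mathrm{PoA}^*_t(\mathrm{EV})=2 .$$

## 5 Radius one and radius two

We now ask how far an agent must see before strong diversity becomes possible. Table 1 compares the answers with the preceding results.

**Table 1.** Price of anarchy of convergent utilities with equally large types.

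| Utility | Variety | Evenness (regular graphs) |
|---|---|---|
| The three utilities of [15] | $t$ | $t$ |
| Any type-blind utility of radius 1, $t\ge4$ | $\ge(t-1)/2$ | $\ge t/3$ |
| Type-blind utilities of radius 2 (one per measure) | $\le14$ | $\le3$ |
| Priority utility of radius 2, $d$-regular graphs, $d>t^2$ | $\le(1-t^2/d)^{-1}$ | $\le1+t(t-1)/d$ |
| Optimum over local utilities, $t\to\infty$ | $e/(e-1)$ | $2$ |

### 5.1 Radius one

**Theorem 5.1.** *Let $t\ge4$, and let $U$ be a convergent type-blind utility of radius one. For every multiple $d$ of $t$, there are arbitrarily large connected $d$-regular graphs $G$ with*
$$\mathrm{PoA}(\mathrm{NV},U,G)\ge\frac{t-1}2\qquad\text{and}\qquad\mathrm{PoA}(\mathrm{EV},U,G)\ge\frac t3 .$$

*Proof.* At a vertex that lies in no triangle, $U$ depends only on the *profile* $(a;b,c,\dots)$. Here $a$ is the number of neighbors of the agent's own type, and $b,c,\dots$ are the positive counts of the other types, in any order.

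Among the profiles of degree $d$, let $\beta=(a;b,c)$ maximize $U$ subject to $a,b,c\ge1$. Let $\nu=(0;b',c')$ maximize $U$ subject to $b',c'\ge1$. Call a profile *stable* if every assignment on a triangle-free graph in which all agents have that profile is an equilibrium. We first show that $\beta$ or $\nu$ is stable.

Suppose that all agents have profile $\beta$. An exchange with a non-neighbor gives an agent the profile $(b;a,c)$, $(c;a,b)$ or $(0;a,b,c)$. An exchange with a neighbor gives $(b-1;a+1,c)$, up to interchanging $b$ and $c$. By the choice of $\beta$, if it is not stable we may assume one of the following:

- (R1) $U(0;a,b,c)>U(a;b,c)$;
- (R2) $b=1$ and $U(0;a+1,c)>U(a;1,c)$.

In the same way, if $\nu$ is not stable we may assume one of the following:

- (A1) $U(b';c')>U(0;b',c')$;
- (A2) $b'\ge2$ and $U(b'-1;1,c')>U(0;b',c')$.

Suppose that neither profile is stable. A *switch* is a pair of vertices holding types 1 and 2. Each of the two has some *input* neighbors, and some private neighbors whose occupants will not move.

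In a *repelling* switch, each vertex has $a$ inputs and $c$ private neighbors of type 3. Under (R1), each also has $b$ private neighbors of type 4. Otherwise (R2) holds, and the two vertices are adjacent. If each agent's inputs all have its own type, then exchanging the two agents is a move.

In an *attracting* switch, each vertex has $c'$ private neighbors of type 3. Under (A1), each has $a'=b'$ inputs. Otherwise (A2) holds, the two vertices are adjacent, and each has $a'=b'-1$ inputs. If each agent's inputs all have the other agent's type, then exchanging the two agents is a move.

Take $a'$ repelling switches and $a$ attracting switches, each with a left and a right vertex. Join every repelling left vertex to every attracting left vertex, and do the same on the right. These edges supply the inputs. Add a path of new vertices whose first vertex is adjacent to all the private neighbors, and choose its types to make the types equally large. The resulting graph is connected, and no switch vertex lies in a triangle.

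Start with type 1 on all left vertices and type 2 on all right vertices. The repelling switches can move one after another, and then the attracting switches can do so. This interchanges types 1 and 2 on all switches. Repeating the process returns to the start, which contradicts convergence.

So there is a stable profile $(a;b,c)$ with $a\ge0$ and $b,c\ge1$. We realize it on a graph that also has a perfect assignment.

Partition $\mathbb Z_d$ into sets $A,B,C$ of sizes $a,b,c$, and let $N$ be large. For $u\in\mathbb Z_d$, define an involution $\iota_u$ of $\mathbb Z_{2tN}$. It is the identity for $u\in A$, it is $(0\,1)(2\,3)\cdots$ for $u\in B$, and it is $(1\,2)(3\,4)\cdots$ for $u\in C$. On the vertex set $\mathbb Z_{2tN}\times\{0,1\}\times\mathbb Z_d$, join $(s,0,z)$ to $(\iota_u(s),1,z+u)$ for every $u$. Let $G$ be a connected component. It is bipartite and $d$-regular.

For each $u$, the corresponding edges form a perfect matching of $G$. These matchings show that all values of $s$ occur equally often in $G$, and so do all values of $z$. Thus $s\bmod t$ and $z\bmod t$ both define assignments.

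In the first assignment every agent has the stable profile. It is therefore an equilibrium, with $\mathrm{NV}=2$ and $Q=a^2+b^2+c^2\ge d^2/3$. The second assignment has $\mathrm{NV}=t-1$ and $Q=d^2/t$. ∎

### 5.2 The equal-share utility

Let each closed neighborhood offer one unit to each type present in it, shared equally among the agents of that type. Deduct a charge that depends only on the location. Precisely, for a vertex $v$ and a type $j$, put
$$h_j(v)=\sum_{x\in N[v]}\Bigl(\frac1{1+|(N[x]\setminus\{v\})\cap V_j|}-\frac1{1+d_x}\Bigr)\ge0,\qquad \lambda_v=\sum_{x\in N[v]}\frac{m_x}{1+d_x}.$$
Write $h(v)=h_{L(v)}(v)$. The *equal-share utility* of the agent at $v$ is
$$U_{\rm sh}=h(v)-\lambda_v/7 .$$
It is type-blind and has radius two.

**Theorem 5.2.** *The utility $U_{\rm sh}$ is convergent. For every $t\ge2$ and every connected graph $G$, we have $\mathrm{PoA}(\mathrm{NV},U_{\rm sh},G)\le14$.*

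*Proof.* Consider the function
$$\sum_x\sum_j\ \sum_{s=1}^{|N[x]\cap V_j|}\frac1s .$$
An exchange changes it by the sum of the two agents' gains, because the terms of the utility that depend only on the location cancel. So it is a potential.

We have $\sum_vh(v)=n\,\mathrm{NV}$ and $\sum_v\lambda_v=\sum_xm_x$. By (1), it suffices to prove that $\sum_vh(v)\ge\sum_v\lambda_v/14$ at equilibrium. Note that an agent of type $j\ne L(v)$ who moves to $v$ obtains utility at least $h_j(v)-\lambda_v/7$.

Fix $v$ and any $s+1$ types. By convexity, the average of $h_j(v)$ over these types is at least
$$\sum_{x\in N[v]}\Bigl(\frac{s+1}{s+1+d_x}-\frac1{1+d_x}\Bigr)=\sum_{x\in N[v]}\frac{s\,d_x}{(s+1+d_x)(1+d_x)}\ge\frac s{s+t}\,\lambda_v .$$
The last step uses $d_x/(s+1+d_x)\ge m_x/(s+t)$.

Call $v$ *poor* if $h(v)<\lambda_v/7$. Let $a$ and $b$ be the largest integers strictly below $t/6$ and $3t/11$, respectively. Apply the displayed bound to sets of types that contain $L(v)$. It shows that at a poor vertex:

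- at most $a$ other types have $h_j(v)<\lambda_v/7$;
- at most $b$ other types have $h_j(v)<3\lambda_v/14$.

We also have $4a+b\le t-2$. For $t\le4$ this is a direct check. For $t\ge5$ it follows from $4a+b\le(31t-25)/33<t-1$.

Let $J$ be the set of types that occupy a poor vertex, and choose a poor vertex $v_i\in V_i$ for each $i\in J$. For distinct $i,j\in J$, the agents at $v_i$ and $v_j$ do not swap. So $h_j(v_i)<\lambda_{v_i}/7$ or $h_i(v_j)<\lambda_{v_j}/7$. Hence $\binom{|J|}2\le a|J|$, and $|J|\le2a+1$.

At each poor vertex $v$, at least $t-|J|-b\ge|J|$ types $j\notin J$ therefore have $h_j(v)\ge3\lambda_v/14$. There are at most $k|J|$ poor vertices. So we can greedily match each poor vertex $v$ to a distinct vertex $w$ of such a type. No such $w$ is poor.

One of the two agents at $v$ and $w$ does not gain from their exchange.

- If it is the agent at $w$, then $h(w)\ge\lambda_w/7+\lambda_v/14$.
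- If it is the agent at $v$, then $h(v)\ge(\lambda_v-\lambda_w)/7$. Since $h(v)\ge0$ and $h(w)\ge\lambda_w/7$, this gives $h(v)+h(w)\ge\max\{\lambda_v,\lambda_w\}/7$.

In both cases $h(v)+h(w)\ge(\lambda_v+\lambda_w)/14$. Every unmatched vertex $u$ has $h(u)\ge\lambda_u/7$. Summing completes the proof. ∎

### 5.3 The collision utility

Let $c_j(v)$ be the number of paths of length two from $v$ to an agent of type $j$:
$$c_j(v)=\sum_{x\in N(v)}\bigl|(N(x)\setminus\{v\})\cap V_j\bigr| .$$
The *collision utility* of the agent at $v$ is $U_{\rm col}=-c_{L(v)}(v)$. It is type-blind and has radius two.

**Theorem 5.3.** *The utility $U_{\rm col}$ is convergent. For every $t\ge2$ and every connected regular graph $G$, we have $\mathrm{PoA}(\mathrm{EV},U_{\rm col},G)\le3$.*

*Proof.* The function $-\sum_x\sum_j\binom{\Pi_x(j)}2$ changes by the sum of the two agents' gains, so it is a potential.

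Let $G$ be $d$-regular, and let $L$ be an equilibrium. Write $c(v)=c_{L(v)}(v)$ and $\Sigma=\sum_vc(v)=n(Q-d)$. An agent of type $j\neq L(w)$ who moves to $w$ obtains utility at least $-c_j(w)$. So all vertices $v,w$ satisfy
$$c_{L(v)}(w)\ge c(v)\qquad\text{or}\qquad c_{L(w)}(v)\ge c(w).$$
This is trivial when their types agree. It follows that
$$c(v)c(w)\le c_{L(v)}(w)\,c(w)+c_{L(w)}(v)\,c(v).$$
Sum over all ordered pairs, using $\sum_jc_j(w)=d(d-1)$. We obtain $\Sigma^2\le2kd(d-1)\Sigma$. Hence $Q\le d+2d^2/t$, and (1) gives the claim. ∎

Adding priorities makes this utility asymptotically optimal at high degree. Take $\Phi_i(S)=-\sum_x\binom{|N(x)\cap S|}2$, so that $g_i=-c_i$. Let type $i$ claim $w\in Y_{i+1}$ when $c_i(w)<d_w(d_w/t-1)$. Call the resulting priority utility $U_{\rm pr}$. It has radius two, and it is convergent by Lemma 3.1(a).

**Theorem 5.4.** *On every connected $d$-regular graph, every equilibrium of $U_{\rm pr}$ satisfies*
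$$Q\le\frac{d^2}t+(t-1)d\qquad\text{and}\qquad\mathrm{NV}\ge(t-1)\Bigl(1-\frac{t^2}d\Bigr).$$
*For fixed $t$, the price of anarchy for both measures thus tends to $1$ as $d\to\infty$.*

*Proof.* Put $\sigma=d(d/t-1)$. By convexity,
$$\sum_{v\in V_i}c_i(v)=\sum_x\Pi_x(i)\bigl(\Pi_x(i)-1\bigr)\ge k\sigma .$$
So some $v\in V_i$ has $c_i(v)\ge\sigma$. This $v$ is a partner of every $w\in C_i$, since their exchange cannot raise $c_i(w)$ or lower $c_i(v)$.

By Lemma 3.1(b), no vertex is claimed at equilibrium. For $i<j$, this gives
$$\sum_x\Pi_x(i)\Pi_x(j)=\sum_{w\in V_j}c_i(w)\ge k\sigma .$$
Therefore
$$nQ\le nd^2-t(t-1)k\sigma=n\bigl(d^2/t+(t-1)d\bigr).$$
Equivalently, $\sum_x\sum_i(\Pi_x(i)-d/t)^2\le n(t-1)d$. Each type missing from a neighborhood contributes $d^2/t^2$ to this sum. So a neighborhood misses at most $(t-1)t^2/d$ types on average, which gives the bound on $\mathrm{NV}$. ∎

## 6 Conclusions and Discussion

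Local incentives can enforce strong diversity in every equilibrium, even though each swap needs the consent of both agents. With many equally large types, a random placement gives the best worst-case guarantee that a local utility can offer, and local utilities come arbitrarily close to it. Among convergent type-blind utilities, the decisive change occurs between radius one and radius two, where an agent first sees its effect on its neighbors' neighborhoods.

Several questions remain open.

- Theorem 4.7 is asymptotic in $t$. We do not know $\mathrm{PoA}^*_t$ for any fixed $t$.
- Our optimal utilities rank the types and have a large radius. Can $e/(e-1)$ be reached at radius two, or by a type-blind utility?
- Theorem 5.1 assumes type-blindness. Does it hold for all convergent utilities of radius one?
- The graphs in Theorem 4.6 are locally tree-like. On tori or planar graphs, a price of anarchy arbitrarily close to $1$ may be possible.
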